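\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Active-set identification and exact averages for the generalized ADMM with relaxation factor two}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
At the extreme relaxation factor $\alpha=2$, the generalized alternating direction method of multipliers converges, in general, only in the ergodic sense. We ask whether its iterates nevertheless find the optimal active set of a polyhedral problem. For the method without proximal terms, we prove that they do so at every iteration outside a set of density zero, from any starting point and with no nondegeneracy assumption. As a consequence, a moving average of fixed length and with fixed weights is an \emph{exact} primal-dual solution at almost every iteration. For rational data, only $\mathcal O(N^{1-\theta})$ of the first $N$ iterations are exceptional, for some $\theta>0$. For real data, the bound $o(N)$ is optimal, even for linear programs in two variables. Finite identification fails on a rational linear program, and with real data it can fail for a set of starting points of positive measure.
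\end{abstract}

\section{Introduction}\label{sec:int}

We study the problem
\begin{equation}\label{prob}
\min\{f(x)+g(y): Ax+By=b,\ x\in\R^n,\ y\in\R^p\},
\end{equation}
where $A\in\R^{m\times n}$, $B\in\R^{m\times p}$, $b\in\R^m$, and $f,g$ are proper polyhedral convex functions, possibly taking the value $+\infty$. Linear programming, basis pursuit and least absolute deviations all have this form. The generalized alternating direction method of multipliers (G-ADMM) of Eckstein and Bertsekas \cite{EB}, with penalty $\beta>0$ and relaxation factor $\alpha$, is the iteration
\begin{equation}\label{gadmm}
\begin{aligned}
x_k&\in\argmin_x\Big\{f(x)-\inner{\gamma_{k-1}}{Ax}+\tfrac\beta2\|Ax+By_{k-1}-b\|^2\Big\},\\
y_k&\in\argmin_y\Big\{g(y)-\inner{\gamma_{k-1}}{By}+\tfrac\beta2\|\alpha(Ax_k+By_{k-1}-b)+B(y-y_{k-1})\|^2\Big\},\\
\gamma_k&=\gamma_{k-1}-\beta\big[\alpha(Ax_k+By_{k-1}-b)+B(y_k-y_{k-1})\big].
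\end{aligned}
\end{equation}
It seeks a point in the solution set $Z^*$ of the Lagrangian system
\begin{equation}\label{kkt}
A^*\gamma\in\partial f(x),\qquad B^*\gamma\in\partial g(y),\qquad Ax+By=b.
\end{equation}

Adona, Gon\c calves and Melo \cite{AGM} obtained pointwise complexity bounds for $\alpha\in(0,2)$ and ergodic bounds for $\alpha\in(0,2]$, also allowing proximal terms. At $\alpha=2$, where \eqref{gadmm} is the Peaceman--Rachford method \cite{LM,Gabay}, their relative error inequality becomes an equality and gives no convergence information on a single iterate. In fact, apart from a trivial case, the iterates stay bounded away from feasibility for almost every starting point (see Subsection~\ref{sec:main}). This suggests a question of a different kind.

\begin{quote}
At $\alpha=2$, do the iterates of the G-ADMM find the optimal active set, even though they do not approach a solution?
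\end{quote}

Put $\tilde\gamma_k:=\gamma_{k-1}-\beta(Ax_k+By_{k-1}-b)$. We call iteration $k$ \emph{regular} if, for every $(x^*,y^*,\gamma^*)\in Z^*$,
\begin{equation}\label{regular}
A^*\gamma^*\in\partial f(x_k),\quad A^*\tilde\gamma_k\in\partial f(x^*),\quad B^*\gamma^*\in\partial g(y_k),\quad B^*\gamma_k\in\partial g(y^*),
\end{equation}
and \emph{exceptional} otherwise. Thus a regular iterate lies on the primal and dual faces selected by the solutions. For a linear program in standard form, \eqref{regular} says that the variables and the reduced costs are supported on the two parts of the optimal partition.

The answer is ``almost always, but not necessarily from some point on''. Any $N$ consecutive iterations contain only $o(N)$ exceptional ones, and only $\mathcal O(N^{1-\theta})$ if the data are rational (Theorem~\ref{th:ident}). It follows that a fixed convex combination of a fixed number of consecutive iterates solves \eqref{kkt} exactly, for all $k$ outside a set of density zero (Theorem~\ref{th:exact}). In the other direction, there may be infinitely many exceptional iterations, this may happen for a set of starting points of positive measure, and their density may tend to zero arbitrarily slowly (Theorem~\ref{th:sharp}). All three phenomena occur on linear programs whose primal-dual solution is unique and strictly complementary.

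Earlier identification results for splitting methods start from a convergent sequence. Papers \cite{Boley,LFP} treat the ADMM and the Douglas--Rachford method under nondegeneracy, while \cite{DILY,PDHG} deal with degenerate problems for convergent primal-dual methods. For the Peaceman--Rachford method, Chen, Sun, Yuan, Zhang and Zhao prove convergence of the ergodic sequence in \cite{EPR}. Their paper \cite{GPU} is the closest to ours. It proves finite identification on linear programs for the Halpern-accelerated method, under strict complementarity of the limit. For the plain iteration it takes constancy of the active set as a hypothesis; see \cite[Corollary~3.6]{GPU} and \cite[Section~3]{Survey}. We know of no earlier identification theorem for the plain iteration.

Two ideas used below are classical. Reflections in hyperplanes through a point preserve the distance to that point, which is the basis of the finite termination theorem of Motzkin and Schoenberg \cite{MS}. Their argument needs finitely many hyperplanes, whereas in our setting the hyperplanes are moved by a rotation that may have infinite order. Also, a fixed point of an \emph{affine} iteration can be recovered from finitely many iterates by polynomial extrapolation \cite{CJ}; see \cite{CL} for the Douglas--Rachford method on affine subspaces.

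\medskip
\noindent{\bf Organization of the paper.} Section~\ref{sec:prelim} collects facts on polyhedral functions and states a theorem on the iteration of piecewise isometries, which is proved in Appendix~\ref{app}. Section~\ref{sec:gadmm} places the G-ADMM in that setting and derives the positive results. Section~\ref{sec:sharp} contains the counterexamples.

\section{Preliminary results}\label{sec:prelim}

We first describe the reflected proximal map of a polyhedral function. We then introduce the abstract iteration on which the analysis rests.

\subsection{Notation and basic facts}

Norms are Euclidean, $t_+:=\max\{t,0\}$, and $\ri D$ and $\sigma_D$ denote the relative interior and the support function of a convex set $D$. We write $\Pi_D$ for the orthogonal projector onto the span of $D-D$, and set $S_D:=I-2\Pi_D$. For a proper closed convex function $\varphi$, the \emph{reflected proximal map} $R_\varphi$ is defined by
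\[
R_\varphi(\gamma+u)=\gamma-u\qquad\text{whenever }u\in\partial\varphi(\gamma).
\]
It is single-valued, everywhere defined and nonexpansive. If $u\in\partial\varphi(\gamma)$ and $u'\in\partial\varphi(\gamma')$, then $\inner{u-u'}{\gamma-\gamma'}$ is the sum of the Fenchel--Young gaps of the pairs $(\gamma,u')$ and $(\gamma',u)$. It is therefore nonnegative, and
\begin{equation}\label{para}
\inner{u-u'}{\gamma-\gamma'}=0\iff u'\in\partial\varphi(\gamma)\ \text{ and }\ u\in\partial\varphi(\gamma').
\end{equation}

We use the following standard facts \cite[Section~19 and Theorems~23.8--23.10]{Rock}. Conjugates and sums of proper polyhedral functions, and their compositions with linear maps, are polyhedral. The sum and chain rules hold with equality whenever the resulting function is proper. If $\varphi$ is proper and polyhedral, then $\partial\varphi$ takes finitely many values and, for each $\gamma$ in its domain,
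\begin{equation}\label{local}
\varphi(\gamma+d)=\varphi(\gamma)+\sigma_{\partial\varphi(\gamma)}(d)\qquad\text{for all small }d.
\end{equation}

A map $F:\R^m\to\R^m$ is called a \emph{piecewise isometry} if it is nonexpansive and there are affine isometries $F_1,\dots,F_J$, its \emph{pieces}, such that $F(w)\in\{F_1(w),\dots,F_J(w)\}$ for every $w$. This class is closed under composition.

\begin{lemma}\label{lem:poly}
Let $\varphi$ be proper and polyhedral. Then $R_\varphi$ is a piecewise isometry. If $D=\partial\varphi(\gamma)$ and $u\in\ri D$, then $R_\varphi(\gamma+u+d)=\gamma-u+S_Dd$ for all small $d$.
\end{lemma}

\begin{proof}
Let $D$ be a nonempty value of $\partial\varphi$, and let $C$ be the set of points where it is taken. By \eqref{para}, $C-C$ is orthogonal to $D-D$. Hence $R_\varphi$ agrees on $C+D$ with an affine isometry whose linear part is $S_D$. Finitely many sets $C+D$ cover $\R^m$, which proves the first claim.

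For the second, put $d''=\Pi_Dd$ and $d'=d-d''$. For small $d$ we have $u+d''\in D$. Since $\inner{\cdot}{d'}$ is constant on $D$, \eqref{local} gives $\varphi(\gamma+d')=\varphi(\gamma)+\inner{u+d''}{d'}$. Thus $u+d''\in\partial\varphi(\gamma+d')$, and $R_\varphi(\gamma+u+d)=\gamma+d'-u-d''$.
\end{proof}

\subsection{A folding framework}\label{sec:frame}

The following scheme retains the properties of the G-ADMM that matter for our question.

\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
{\bf Folding framework}\\[1mm]
(0) Take a piecewise isometry $F$ of $\R^m$, a point $\bar w$, an orthogonal matrix $L$ and $r>0$ such that
\begin{equation}\label{center}
F(\bar w+d)=\bar w+Ld\qquad\text{whenever }\|d\|\le r.
\end{equation}
Choose any $w_0\in\R^m$.\\[1mm]
(1) For $k=1,2,\dots$, set $w_k=F(w_{k-1})$. Call $k$ a \emph{fold} if $w_k-\bar w\ne L(w_{k-1}-\bar w)$.
\end{minipage}}
\medskip

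Between folds, the sequence rotates rigidly about $\bar w$. It need never enter the ball in \eqref{center}. The next lemma is a form of the familiar finite-length estimate for a sequence that is Fej\'er monotone with respect to a ball.

\begin{lemma}\label{lem:fejer}
In the folding framework, every $w\in\R^m$ satisfies
\begin{equation}\label{fejer}
2r\|F(w)-\bar w-L(w-\bar w)\|\le\|w-\bar w\|^2-\|F(w)-\bar w\|^2 .
\end{equation}
All fixed points of $F$ lie in $\bar w+\ker(L-I)$. If $k$ is a fold, then $\|w_k-\bar w\|<\|w_{k-1}-\bar w\|$. Otherwise, $\|w_k-w^*\|=\|w_{k-1}-w^*\|$ for every fixed point $w^*$.
\end{lemma}

\begin{proof}
Take $\bar w=0$. For $\|d\|\le r$, expanding $\|F(w)-Ld\|^2\le\|w-d\|^2$ gives
$2\inner{Lw-F(w)}{Ld}\le\|w\|^2-\|F(w)\|^2$. Maximizing over $d$ proves \eqref{fejer}. Applying \eqref{fejer} to a fixed point $w^*$ gives $Lw^*=w^*$, and the last two claims follow.
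\end{proof}

By \eqref{fejer}, the \emph{sizes} of the folds are summable. This does not bound their \emph{number}, which is the subject of the next theorem. Its proof is given in Appendix~\ref{app}.

\begin{theorem}[\bf Folds are rare]\label{th:folds}
Fix the data $F,\bar w,L,r$ of the folding framework, and let $\|w_0-\bar w\|\le R$.
\begin{itemize}
\item[(a)] For every $\mu\in(0,1)$ there is a constant $D(\mu,R)$ such that any $N$ consecutive indices contain at most $\mu N+D(\mu,R)$ folds.
\item[(b)] If the eigenvalues of $L$ are algebraic, there are $C,\theta>0$, independent of $R$ and $w_0$, such that any $N$ consecutive indices contain at most $C(1+R)N^{1-\theta}$ folds.
\end{itemize}
\end{theorem}

\section{The generalized ADMM and its active sets}\label{sec:gadmm}

From now on, $\alpha=2$ in \eqref{gadmm}, and the standing hypothesis is:
\begin{itemize}
\item[\bf A1)] $f$ and $g$ are proper polyhedral convex functions, and $Z^*\neq\emptyset$.
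\end{itemize}
No rank condition is imposed, and any minimizers may be chosen in \eqref{gadmm}. We say that the data are \emph{rational} if $A$ and $B$ are rational matrices and the epigraphs of $f$ and $g$ are rational polyhedra. This places no restriction on $b$, $\beta$ or the starting point.

\subsection{The generalized ADMM with $\alpha=2$}

We recall the dual description of the method \cite{Gabay,EB}. Define
\[
\varphi(\gamma):=\beta f^*(A^*\gamma),\qquad \psi(\gamma):=\beta\big[g^*(B^*\gamma)-\inner b\gamma\big],\qquad w_k:=\gamma_k-\beta(By_k-b).
\]
By A1, $\varphi$ and $\psi$ are proper and polyhedral, and
\begin{equation}\label{chain}
\partial\varphi(\gamma)=\beta A\,\partial f^*(A^*\gamma),\qquad \partial\psi(\gamma)=\beta\big[B\,\partial g^*(B^*\gamma)-b\big].
\end{equation}
Written through its optimality conditions, iteration \eqref{gadmm} reads
\begin{align}
A^*\tilde\gamma_k&\in\partial f(x_k),& \tilde\gamma_k+\beta Ax_k&=w_{k-1},\label{stepx}\\
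B^*\gamma_k&\in\partial g(y_k),& \gamma_k+\beta(By_k-b)&=\tilde\gamma_k-\beta Ax_k.\label{stepy}
\end{align}
By \eqref{chain} and the surjectivity of $I+\partial\varphi$ and $I+\partial\psi$, both subproblems are solvable. Moreover,
\begin{equation}\label{dw}
w_k=R_\psi R_\varphi(w_{k-1}),\qquad w_k-w_{k-1}=2(\gamma_k-\tilde\gamma_k)=-2\beta(Ax_k+By_k-b).
\end{equation}
For every $(x^*,y^*,\gamma^*)\in Z^*$, the point $w^*:=\gamma^*+\beta Ax^*$ is fixed by $R_\psi R_\varphi$. The quantity $\|w_k-w^*\|^2/(2\beta)$ is the squared distance to this solution in the seminorm of \cite{AGM}.

\subsection{The generalized ADMM as an instance of the folding framework}

\begin{theorem}\label{th:instance}
There are $\bar w$, $L$ and $r$, independent of the starting point, such that $\{w_k\}$ is an instance of the folding framework with $F=R_\psi R_\varphi$. Its folds are exactly the exceptional iterations. If the data are rational, then $L$ is a rational matrix.
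\end{theorem}

\begin{proof}
By Lemma~\ref{lem:poly}, $F$ is a piecewise isometry. To obtain \eqref{center}, we select a strictly complementary solution in the sense of Goldman and Tucker \cite{GT}.

The function $\chi=\varphi+\psi$ has minimizers by A1. Take $\bar\gamma\in\ri(\argmin\chi)$. If $\sigma_{\partial\chi(\bar\gamma)}(d)=0$, then by \eqref{local} the point $\bar\gamma+td$ is a minimizer for small $t>0$. The same then holds for $\bar\gamma-td$, so $\sigma_{\partial\chi(\bar\gamma)}(-d)=0$. Hence $0\in\ri\partial\chi(\bar\gamma)$. Put $D_1=\partial\varphi(\bar\gamma)$ and $D_2=\partial\psi(\bar\gamma)$. Since $\ri\partial\chi(\bar\gamma)=\ri D_1+\ri D_2$, there is $\bar u\in\ri D_1$ with $-\bar u\in\ri D_2$. Two applications of Lemma~\ref{lem:poly} give \eqref{center} with
\[
\bar w=\bar\gamma+\bar u,\qquad L=S_{D_2}S_{D_1}.
\]
By \eqref{chain}, $\bar w=\bar\gamma+\beta A\bar x$ for some $(\bar x,\bar y,\bar\gamma)\in Z^*$.

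Now let $(x^*,y^*,\gamma^*)\in Z^*$ and $w^*=\gamma^*+\beta Ax^*$. Using \eqref{stepx}, \eqref{stepy} and, twice, the identity $\|u+v\|^2-\|u-v\|^2=4\inner uv$, we get
\[
\|w_{k-1}-w^*\|^2-\|w_k-w^*\|^2=4\beta\inner{\tilde\gamma_k-\gamma^*}{A(x_k-x^*)}+4\beta\inner{\gamma_k-\gamma^*}{B(y_k-y^*)}.
\]
By \eqref{para}, the right side vanishes if and only if \eqref{regular} holds for this solution. By Lemma~\ref{lem:fejer}, the left side vanishes for all solutions if and only if $k$ is not a fold.

Finally, each nonempty value of $\partial f^*$ is the projection onto $\R^n$ of a face of the epigraph of $f$, and likewise for $g$. For rational data, \eqref{chain} therefore shows that the spans of $D_1-D_1$ and $D_2-D_2$ have rational bases. So $S_{D_1}$ and $S_{D_2}$ are rational.
\end{proof}

\subsection{Identification and exact averages}\label{sec:main}

We first explain why an identification theorem for convergent sequences would say almost nothing here. By \eqref{dw}, the residual $\|Ax_k+By_k-b\|$ is nonincreasing. Suppose that it tends to zero. Then the bounded sequence $\{w_k\}$ has a cluster point $w^*$ fixed by $F$, and hence converges to it. Every piece of $F$ that is used infinitely often fixes $w^*$. Thus $\|w_k-w^*\|$ is eventually constant, and so eventually zero. Unless $L=I$, the fixed points form a null set, and so do their preimages under the iterates of $F$. Therefore, if $L\ne I$, the residual stays bounded away from zero for almost every starting point.

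\begin{theorem}[\bf Identification on a set of density one]\label{th:ident}
For an arbitrary starting point, let $E(N)$ be the largest number of exceptional iterations of the G-ADMM among any $N$ consecutive ones. Then $E(N)/N\to0$, uniformly over bounded sets of starting points. If the data are rational, there are $C,\theta>0$, independent of the starting point, such that
\[
E(N)\le C\,(1+\|w_0-\bar w\|)\,N^{1-\theta}\qquad\forall N\ge1 .
\]
\end{theorem}

\begin{proof}
Combine Theorems~\ref{th:folds} and~\ref{th:instance}, noting that $\mu$ is arbitrary in Theorem~\ref{th:folds}(a).
\end{proof}

Consider a solvable linear program $\min\{\inner cx: Gx=h,\ x\ge0\}$, split in the usual way:
\begin{equation}\label{lp}
f=\inner c\cdot+\delta_{\{Gx=h\}},\qquad g=\delta_{\R^n_+},\qquad A=I,\quad B=-I,\quad b=0,
\end{equation}
where $\delta_X$ is the indicator function of $X$. Then $y_k\ge0$, $\gamma_k\ge0$ and $\inner{y_k}{\gamma_k}=0$. Let $\mathcal B$ and $\mathcal N$ be the unions over $Z^*$ of the supports of $y^*$ and of $\gamma^*$, respectively. These sets form the \emph{optimal partition} of $\{1,\dots,n\}$ \cite{GT}.

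\begin{corollary}\label{cor:lp}
For \eqref{lp}, iteration $k$ is regular if and only if $\supp y_k\subset\mathcal B$ and $\supp\gamma_k\subset\mathcal N$. For almost every starting point, $(\supp y_k,\supp\gamma_k)=(\mathcal B,\mathcal N)$ for all $k$ outside a set of density zero.
\end{corollary}

\begin{proof}
The inclusions for $f$ in \eqref{regular} always hold, because $\partial f$ is constant on its domain. Those for $g$ say that $\inner{y_k}{\gamma^*}=\inner{y^*}{\gamma_k}=0$. This proves the first claim. The vector $\gamma_k+\beta y_k=F^k(w_0)$ has no zero entry unless $w_0$ lies in one of finitely many hyperplanes. The second claim now follows from Theorem~\ref{th:ident}.
\end{proof}

In particular, for almost every starting point, a majority vote over the first $N$ supports returns the optimal partition for all large $N$, however degenerate the program is. We now return to the general problem~\eqref{prob}.

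\begin{theorem}[\bf Exact moving averages]\label{th:exact}
There are an integer $K$ and weights $\nu_0,\dots,\nu_K\ge0$ with sum one and $\nu_0>0$, independent of the starting point, such that
\[
(\hat x_k,\hat y_k,\hat\gamma_k):=\sum_{j=0}^K\nu_j\,(x_{k+j},y_{k+j},\gamma_{k+j})
\]
belongs to $Z^*$ whenever iterations $k,\dots,k+K$ are regular. Consequently, this average solves \eqref{kkt} exactly for all but at most $(K+1)E(N+K)=o(N)$ of any $N$ consecutive values of $k$.
\end{theorem}

\begin{proof}
For each eigenvalue $e^{i\omega}$ of $L$ with $\omega\in(0,\pi]$, let $l=\lceil\pi/(2\omega)\rceil$. Then $\cos(l\omega)\le0$, so the polynomial $t^{2l}-2\cos(l\omega)t^l+1$ has nonnegative coefficients. It vanishes at $e^{\pm i\omega}$. Let $P(t)=\sum_{j=0}^K\nu_jt^j$ be the product of these polynomials, scaled so that $P(1)=1$. Since $L$ is orthogonal, $P(L)(L-I)=0$.

If iterations $k,\dots,k+K$ are regular, none of them is a fold, and hence
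\[
\sum_{j=0}^K\nu_j(w_{k+j}-w_{k+j-1})=P(L)(L-I)(w_{k-1}-\bar w)=0 .
\]
By \eqref{dw}, $A\hat x_k+B\hat y_k=b$ and $\hat\gamma_k=\sum_j\nu_j\tilde\gamma_{k+j}$. Fix $(x^*,y^*,\gamma^*)\in Z^*$. Subdifferentials and their inverses have convex values, so each inclusion in \eqref{regular} survives averaging. It follows that $(\hat x_k,\hat y_k,\gamma^*)$ and $(x^*,y^*,\hat\gamma_k)$ lie in $Z^*$. The set $Z^*$ consists of the saddle points of the Lagrangian, so it is the product of a primal set and a dual set. Therefore $(\hat x_k,\hat y_k,\hat\gamma_k)\in Z^*$. Finally, each exceptional iteration affects at most $K+1$ values of $k$.
\end{proof}

Two comments complete this section. First, the weights depend on the optimal faces through $L$, and our exponent $\theta$ is very small. The theorems describe the trajectory, and we do not propose them as a practical stopping rule.

Second, Theorem~\ref{th:folds} also covers the fully reflected primal-dual iteration underlying the solvers discussed in \cite{GPU}, when its preconditioner $M$ is positive definite. That iteration applies $F=2(M+T)^{-1}M-I$, where
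$T(x,\lambda)=(c-G^*\lambda+\partial\delta_{\R^n_+}(x),\,Gx-h)$.
Replacing $\R^n_+$ by the subspace of vectors supported in $S\subset\{1,\dots,n\}$ gives a skew affine maximal monotone operator $T_S$, whose reflected resolvent is an isometry in the $M$-norm. The graphs of the $T_S$ cover the graph of $T$, and only $T_{\mathcal B}$ is used near a strictly complementary solution. So that iteration also respects the optimal partition outside a set of density zero.

\section{Sharpness of the results}\label{sec:sharp}

We now show that ``density zero'' cannot be replaced by ``finite'' or, for real data, by any prescribed rate.

\begin{theorem}\label{th:sharp}
Apply the G-ADMM with $\alpha=2$ and $\beta=1$ to \eqref{lp}.
\begin{itemize}
\item[(a)] For the program $\min\{3x_2: x_1-2x_2=1,\ x\ge0\}$, uncountably many values of $w_0$ lead to infinitely many exceptional iterations.
\item[(b)] For every sequence $\epsilon_N\to0$, there are a program in two variables and a starting point such that, for infinitely many $N$, more than $\epsilon_NN$ of the first $N$ iterations are exceptional.
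\item[(c)] There is a program in four variables for which the starting points leading to infinitely many exceptional iterations have positive Lebesgue measure.
\end{itemize}
In each case the primal-dual solution is unique and strictly complementary.
\end{theorem}

These lower bounds also apply to Theorem~\ref{th:exact}. Indeed, by Corollary~\ref{cor:lp} and the nonnegativity of $y_k$ and $\gamma_k$, an average that gives positive weight to an exceptional iterate is not a solution.

\subsection{A family of linear programs}

Let $\Omega$ be a real symmetric $d\times d$ matrix with eigenvalues in $(0,\pi)$, and let $h=(1,3,\dots,3)\in\R^d$. Consider
\begin{equation}\label{family}
\min\{3\inner{\mathbf 1}{x''}:\ x'-\cot(\Omega/2)\,x''=h,\ \ x=(x',x'')\in\R^d_+\times\R^d_+\}.
\end{equation}
Its only primal-dual solution is $x^*=y^*=(h,0)$, $\gamma^*=(0,3\cdot\mathbf 1)$. We identify $(x',x'')$ with $x'+ix''\in\C^d$ and keep the real inner product. Put $v_k=y_k-\gamma_k$, $v^*=y^*-\gamma^*$ and $\zeta_k=v^*-v_{k+1}$, and let $e_1$ be the first coordinate vector.

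\begin{lemma}\label{lem:model}
The map $w_0\mapsto\zeta_0$ is an affine isometry. If $\|\zeta_0\|\le3$, then
\begin{equation}\label{model}
\zeta_{k+1}=\Psi_\Omega(\zeta_k),\qquad \Psi_\Omega(\zeta):=e^{i\Omega}\big(\zeta-2(\inner{e_1}{\zeta}-1)_+e_1\big),
\end{equation}
and iteration $k+1$ is exceptional if and only if $\inner{e_1}{\zeta_k}>1$.
\end{lemma}

\begin{proof}
The kernel of the constraint matrix $G$ is $e^{i\Omega/2}\R^d$, and the orthogonal reflection that fixes it is $Q\xi=e^{i\Omega}\bar\xi$. We have $x_k-x^*\in\ker G$ and $\tilde\gamma_k-\gamma^*\perp\ker G$. By \eqref{stepx} and \eqref{stepy}, $w_{k-1}=x_k+\tilde\gamma_k$ and $v_k=x_k-\tilde\gamma_k$. Hence $\zeta_{k}=Q(w^*-w_k)$ for $k\ge0$.

Next, $w_{k+1}=|v_{k+1}|$ and $w^*=|v^*|$, with absolute values taken in each of the $2d$ real coordinates. If $\|\zeta_k\|\le3$, only the first coordinate of $v_{k+1}$ can have the sign opposite to that of $v^*$, and it does so exactly when $\inner{e_1}{\zeta_k}>1$. Thus $w^*-w_{k+1}$ is the complex conjugate of $\zeta_k-2(\inner{e_1}{\zeta_k}-1)_+e_1$. Since $\|\Psi_\Omega(\zeta)\|\le\|\zeta\|$, the lemma follows by induction and Corollary~\ref{cor:lp}.
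\end{proof}

In the rest of this section, an index $k$ with $\inner{e_1}{\zeta_k}>1$ is called a \emph{hit}. For $d=1$ and $\Omega=\omega$, we have $\Psi_\omega(\zeta)=e^{i\omega}\zeta$ if $\re\zeta\le1$, and $\Psi_\omega(\zeta)=e^{i\omega}(2-\bar\zeta)$ otherwise.

\subsection{Proof of Theorem~\ref{th:sharp}}

\begin{proof}[Proof of (a)]
The program is \eqref{family} with $d=1$ and $e^{i\omega}=(3+4i)/5$. This number is not an algebraic integer, so it is not a root of unity. It suffices to find orbits with $|\zeta_k|>1$ for all $k$. Indeed, after a last hit such an orbit would be dense in a circle of radius greater than one, which would force another hit.

Each point has at most two preimages under $\Psi_\omega$, so $\bigcup_{k\ge0}\Psi_\omega^{-k}(\{1\})$ is countable. Let $e$ be any of the uncountably many unit vectors whose ray misses this set. Put $\rho_k(t)=|\Psi_\omega^k(te)|$, which is continuous in $t$ and nonincreasing in $k$. Suppose, for a contradiction, that every $t\in[1,2]$ has $\rho_k(t)\le1$ for some $k$.

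We construct indices $k_0<k_1<\cdots$ and points $a_j\ne b_j$ of $[1,2]$, in either order, such that
\[
\rho_{k_j}(a_j)=1,\qquad \rho_{k_j}>1\text{ on the segment }(a_j,b_j],\qquad [a_{j+1},b_{j+1}]\subset(a_j,b_j].
\]
Start with $k_0=0$, $a_0=1$ and $b_0=2$. At step $j$, choose $k_{j+1}>k_j$ with $\rho_{k_{j+1}}(b_j)\le1$. For $k\ge k_j$, the points $\Psi_\omega^k(a_je)$ lie on the unit circle and differ from $1$, so their real parts are less than one. Hence $\rho_{k_{j+1}}=\rho_{k_j}$ near $a_j$, and some $b_{j+1}\in(a_j,b_j)$ has $\rho_{k_{j+1}}(b_{j+1})>1$. Let $a_{j+1}$ be the point of $[b_{j+1},b_j]$ nearest to $b_{j+1}$ at which $\rho_{k_{j+1}}=1$. This completes the construction. A point $t$ common to the nested segments has $\rho_{k_j}(t)>1$ for all $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of (b)]
Let $d=1$. Call a pair $(\omega,\zeta_0)\in(0,\pi)\times\{|\zeta|<2\}$ \emph{trapped} if $\omega\in2\pi\mathbb Q$, its orbit has finitely many hits, and $|\zeta_k|>1$ and $\re\zeta_k\ne1$ for all $k$. The pair $(\pi/2,\,0.9(1+i))$ is trapped.

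\smallskip
\emph{Claim. For each trapped pair there is $c>0$ with the following property. The pair is a limit of trapped pairs having at least $cN$ hits among their first $N$ points, where $N\to\infty$ along the sequence.}
\smallskip

The claim implies (b). Let $X$ be the closure of the set of trapped pairs in $(0,\pi)\times\{|\zeta|<2\}$. For each $j$, consider the pairs in $X$ that have more than $\epsilon_NN$ hits among their first $N$ points for some $N\ge j$. They form an open subset of $X$, which is dense by the claim. Since $X$ is locally compact, Baire's theorem gives a pair that lies in all these subsets.

To prove the claim, write $\omega=2\pi a/q$ in lowest terms, so that $q\ge3$. The orbit eventually runs through the vertices of a regular $q$-gon of some radius $\varrho>1$, contained in $\{\re<1\}$. Put $\phi=\arccos(1/\varrho)$. Then there is $k_0$ with
\[
\zeta_{k_0}=\varrho e^{-i\vartheta},\qquad \phi<\vartheta<2\pi/q-\phi .
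\]
Consequently, the compact sector $\Gamma=\{te^{-is}:0\le t\le\varrho,\ 0\le s\le\vartheta\}$ satisfies
\begin{equation}\label{sector}
e^{il\omega}\Gamma\subset\{\re<1\}\qquad(0<l<q).
\end{equation}
Take positive integers with $qa'-aq'=1$ and $q'\to\infty$. Set $\omega'=2\pi a'/q'$ and $\varepsilon=2\pi/q'$. Then $\omega'\to\omega$ and $e^{iq\omega'}=e^{i\varepsilon}$. With $\sigma=\sin(\varepsilon/2)$ and $\kappa=\cos(\varepsilon/2)$, define
\[
\xi_j=e^{i\varepsilon/2}\big(\kappa+(-1)^j\sigma^2-2ij\sigma\big),\qquad j\ge0.
\]
Direct computation gives
\[
e^{i\varepsilon}(2-\bar\xi_{j+1})=\xi_j,\qquad \re\xi_j=1+\big(2j-1+(-1)^j\kappa\big)\sigma^2,\qquad |\xi_0|=1+\kappa-\kappa^2>1 .
\]
In particular, $\re\xi_j>1$ for $j\ge1$, while $\re\xi_0<1$. Let $J=\lceil\tan\phi/(2\sigma)\rceil$ and $l_0=\lceil(\vartheta-\phi)/\varepsilon\rceil$, and consider the list
\begin{equation}\label{list}
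e^{-il_0\varepsilon}\xi_J,\ \dots,\ e^{-i\varepsilon}\xi_J,\ \xi_J,\ \xi_{J-1},\ \dots,\ \xi_0 .
\end{equation}
As $\varepsilon\to0$, we have $\xi_J\to1-i\tan\phi=\varrho e^{-i\phi}$. So the first point of the list tends to $\zeta_{k_0}$, and the whole list lies within $o(1)$ of $\Gamma$. The point $e^{-i\varepsilon}\xi_J=2-\bar\xi_{J+1}$ has real part less than one. For small $\varepsilon$, the points before it have arguments in $(-\pi,0)$ and hence still smaller real parts. Thus \eqref{list} is an orbit of $\Psi_\varepsilon$ with $J$ hits.

By \eqref{sector}, for small $\varepsilon$ each step of this list equals $q$ steps of $\Psi_{\omega'}$, whose intermediate points lie in $\{\re<1\}$. After $\xi_0$, the orbit of $\Psi_{\omega'}$ stays in $\{\re<1\}$, because its arguments are odd multiples of $\varepsilon/2$.

It remains to supply the first $k_0$ points. Pull back the first point of \eqref{list} through $k_0$ of the isometries $\zeta\mapsto e^{i\omega'}\zeta$ and $\zeta\mapsto e^{i\omega'}(2-\bar\zeta)$, following the pattern of hits of the original orbit. This gives a point $\zeta_0'\to\zeta_0$. The original orbit avoids the line $\{\re=1\}$, so for small $\varepsilon$ the pulled-back points also avoid it and form an orbit of $\Psi_{\omega'}$. Hence $(\omega',\zeta_0')$ is trapped. It has at least $J$ hits among its first $N=k_0+q(l_0+J)$ points, and
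\[
\frac JN\to\frac{\tan\phi}{q(\vartheta-\phi+\tan\phi)}>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
We use two frequencies with interlaced rational approximations, of the singular type introduced by Khintchine \cite{Kh}. Write $|s|_\Z=\dist(s,\Z)$, and set
\[
q_1=100,\qquad q_{j+1}=q_j^6,\qquad \omega_1=\sum_{j\text{ odd}}q_j^{-1},\qquad \omega_2=\sum_{j\text{ even}}q_j^{-1}.
\]
The numbers $1,\omega_1,\omega_2$ are rationally independent. Indeed, suppose that $n_1\omega_1+n_2\omega_2\in\Z$ with integers $n_1,n_2$. Multiplying by $q_j$ gives $n_\iota q_j/q_{j+1}+\mathcal O(q_j/q_{j+2})\in\Z$, where $\iota\equiv j+1\pmod 2$. For large $j$ this forces $n_\iota=0$.

Let $d=2$, and let $\Omega$ have eigenvalues $2\pi\omega_1,2\pi\omega_2$ and eigenvectors $(1,\pm1)/\sqrt2$. We work in this eigenbasis, in which $e_1=(1,1)/\sqrt2$. With $u_k=e^{-ik\Omega}\zeta_k$ and $a_k=e^{-ik\Omega}e_1$, the recursion \eqref{model} becomes
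\[
u_{k+1}=u_k-2\delta_ka_k,\qquad \delta_k=(\inner{a_k}{u_k}-1)_+,\qquad\text{so that}\quad\|u_{k+1}\|^2=\|u_k\|^2-4\delta_k .
\]

\emph{Step 1: late hits are shallow.} Let $\|u_0\|=t\in[1.05,1.1]$. Then $\delta_k\le0.1$, and after a hit $\inner{a_k}{u_{k+1}}=1-\delta_k\ge0.9$. Hence $\|u_k\|\ge0.9$ for all $k$, and the path $\{u_k\}$ has length $2\sum\delta_k\le0.2$. Denote its limit by $u_\infty$. At a hit, $\|a_k-u_k\|^2\le t^2-1<1/4$. So any two hits $k,k'$ satisfy $\|a_k-a_{k'}\|\le1.2$, which gives $\inner{a_k}{a_{k'}}>0$.

Let $k\ge q_j$ be a hit and put $l=k-q_j$. We have $\inner{a_l}{u_{l+1}}\le1$, and the hits between $l$ and $k$ can only decrease $\inner{a_k}{\cdot}$. Also $|q_j\omega_\iota|_\Z\le2q_j/q_{j+1}$ for $\iota=1,2$. Therefore
\begin{equation}\label{shallow}
\delta_k\le\inner{a_k}{u_{l+1}}-1\le1.1\|a_k-a_l\|\le14\,q_j^{-5}.
\end{equation}

\emph{Step 2: a set of limit directions that excludes a last hit.} Let $\mathcal G$ consist of the unit vectors $(r_1e^{2\pi is_1},r_2e^{2\pi is_2})$, with $r_1,r_2\geq0$, such that
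\[
r_1+r_2>\sqrt2/1.05,\qquad |s_2|_\Z\ge0.4,\qquad |q_js_\iota|_\Z\ge1/q_j\quad(j\ge1,\ \iota=1,2).
\]
Since $2\sum_j1/q_j<0.03$, the set $\mathcal G$ has positive surface measure. Its elements have $r_1,r_2>1/3$.

Suppose that $u_\infty/\|u_\infty\|\in\mathcal G$ and that there are only finitely many hits. For all large $k$,
\[
\inner{a_k}{u_\infty}=\frac{\|u_\infty\|}{\sqrt2}\sum_{\iota=1}^2r_\iota\cos2\pi(s_\iota+k\omega_\iota)\le1 .
\]
Kronecker's theorem gives $\|u_\infty\|(r_1+r_2)\le\sqrt2$. So $\|u_\infty\|<1.05\le t$, and there is at least one hit. Let $k$ be the last. Using $1-\cos2\pi s\ge8|s|_\Z^2$, we obtain
\[
\delta_k=1-\inner{a_k}{u_\infty}\ge\frac{\|u_\infty\|}{\sqrt2}\sum_{\iota=1}^2r_\iota\big(1-\cos2\pi(s_\iota+k\omega_\iota)\big)\ge\max_\iota|s_\iota+k\omega_\iota|_\Z^2 .
\]
If $k<q_1$, then $|s_2+k\omega_2|_\Z>1/3$, contradicting $\delta_k\le0.1$. Otherwise $q_j\le k<q_{j+1}$ for some $j$. Take $\iota\equiv j\pmod2$. Then $k\omega_\iota$ is within $2q_{j+1}/q_{j+2}$ of $\Z/q_j$, whereas $s_\iota$ is at distance at least $q_j^{-2}$ from that set. Hence $\delta_k\ge q_j^{-4}/4$, contradicting \eqref{shallow}.

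\emph{Step 3: many starting points have such a limit.} The map $u_0\mapsto u_\infty$ is nonexpansive, being a limit of nonexpansive maps. On the sphere of radius $t$ it moves points by at most $0.2$. So $u_0\mapsto u_\infty/\|u_\infty\|$ is a Lipschitz map from that sphere to the unit sphere, homotopic to $u_0\mapsto u_0/t$. It has degree one and is therefore onto. Lipschitz maps between these spheres send null sets to null sets, so the preimage of $\mathcal G$ has positive surface measure. By Step~2, all its points have infinitely many hits. The starting points with infinitely many hits form a Borel set, and integration over $t\in[1.05,1.1]$ finishes the proof.
\end{proof}

We do not know whether (c) can occur with rational data.

\subsection{The role of the hypotheses}

Take $g=0$, $A=I$, $B=0$, $b=0$ and $\beta=1$, so that the only feasible $x$ is $0$. If $f(x)=x^2$ on $\R$ and $\gamma_0=1$, then $x_k=3^{-k}$. Every iteration is exceptional and no convex combination of $x_1,x_2,\dots$ is feasible. So polyhedrality is needed.

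Theorem~\ref{th:ident} also does not extend to all the semidefinite proximal terms allowed in \cite{AGM}. Let $f$ be the indicator function of $\{x\in\R^2:3x_1+5x_2\le6\}$. Add $\frac12\inner{H(x-x_{k-1})}{x-x_{k-1}}$ to the first subproblem, with $H=\operatorname{diag}(0,1/3)$. Consider
\[
(x_k;\gamma_k)=\begin{cases}(2,0;\,-2,0)+2^{-k}(10,-6;\,-4,8),&k\text{ even},\\ (-2,0;\,2,0)+2^{-k}(-8,9;\,8,-2),&k\text{ odd}.\end{cases}
\]
Then $\gamma_k=\gamma_{k-1}-2x_k$. The vector $\gamma_{k-1}-x_k-H(x_k-x_{k-1})$ is zero for odd $k$, when $x_k$ is interior to the half-plane. It equals $2^{1-k}(3,5)$ for even $k$, when $x_k$ is on the boundary. So this is a trajectory of the proximal method. A constraint that is inactive at the solution has a positive multiplier at every second iteration.

\appendix
\section{Appendix (Proof of Theorem~\ref{th:folds})}\label{app}

We sort the folds into finitely many types and argue by induction on the number of types that occur. The first lemma shows that an exponential sum is rarely small. The second shows that, on most stretches of the orbit, a fold of one particular type forces such a small value.

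Take $\bar w=0$. Choose $q\ge1$ such that every root of unity that is a quotient of two elements of $\operatorname{spec}(L)\cup\{1\}$ is a $q$-th root of unity. Let $\Lambda$ be the set of $q$-th powers of these elements, and let $s=|\Lambda|$. No quotient of two distinct elements of $\Lambda$ is a root of unity. Hence
\[
\Delta(n):=\min\big\{|\lambda^h-\lambda'^h|/2:\ \lambda\ne\lambda'\in\Lambda,\ 1\le h\le n\big\}\in(0,1],
\]
where we set $\Delta(n)=1$ if $s=1$. The counting in the next proof is that of Szemer\'edi's cube lemma \cite{Sz}.

\begin{lemma}\label{lem:small}
Let $\Phi(t)=\sum_{\lambda\in\Lambda}\lambda^tc_\lambda$, with $c_\lambda\in\C^m$, have at least one and at most $j$ nonzero coefficients. Put $[\Phi]=\max_\lambda\|c_\lambda\|$. Among any $n$ consecutive integers, at most $4n^{1-2^{-j}}$ satisfy $\|\Phi(t)\|<\Delta(n)^{j-1}[\Phi]$.
\end{lemma}

\begin{proof}
We use induction on $j$. Let $S$ be the set of integers in question. If only one coefficient is nonzero, $S$ is empty. So assume that at least two are nonzero and that $|S|\ge2$. There are at least $|S|^2/4$ pairs of distinct elements of $S$. Hence, for some $1\le h\le n$, the set $S'=\{t\in S:t+h\in S\}$ has at least $|S|^2/(4n)$ elements.

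Fix $\lambda$ with $\|c_\lambda\|=[\Phi]$, and $\lambda'\ne\lambda$ with $c_{\lambda'}\ne0$. The sum $\Phi'(t)=(\Phi(t+h)-\lambda'^h\Phi(t))/2$ has at most $j-1$ nonzero coefficients, and $[\Phi']\ge\Delta(n)[\Phi]$. On $S'$ we have $\|\Phi'(t)\|<\Delta(n)^{j-1}[\Phi]\le\Delta(n)^{j-2}[\Phi']$. The induction hypothesis gives $|S|^2/(4n)\le4n^{1-2^{1-j}}$, which is the claim.
\end{proof}

Put $u_k=L^{-k}w_k$. Then $\|u_k\|\le R$ and $\|u_k-u_{k-1}\|=\|F(w_{k-1})-Lw_{k-1}\|$, so $u_k\ne u_{k-1}$ exactly at the folds. For an interval $W=\{a+1,\dots,b\}$ of positive integers, \eqref{fejer} gives
\begin{equation}\label{length}
\ell(W):=\sum_{k\in W}\|u_k-u_{k-1}\|\le\frac{\|u_a\|^2-\|u_b\|^2}{2r}\le\min\Big\{\frac{R^2}{2r},\ \frac Rr\|u_a-u_b\|\Big\}.
\end{equation}

A \emph{type} is a pair $\tau=(j,l)$ with $1\le j\le J$ and $0\le l<q$. Assign to each fold $k$ one type such that $w_k=F_j(w_{k-1})$ and $k-1\equiv l\pmod q$. By the spectral decomposition of $L$,
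\[
\Phi_{\tau,u}(t):=(F_j-L)(L^{l+qt}u)=\sum_{\lambda\in\Lambda}\lambda^tc_{\tau,\lambda}(u),
\]
where the maps $c_{\tau,\lambda}:\R^m\to\C^m$ are affine. The vector $\Phi_{\tau,u}(t)$ is $2$-Lipschitz in $u$, and
\begin{equation}\label{size}
\|\Phi_{\tau,u_{k-1}}(t)\|=\|u_k-u_{k-1}\|\qquad\text{if $k=1+l+qt$ is a fold of type }\tau .
\end{equation}
For a nonempty set $\mathcal I$ of types, let $m_{\mathcal I}(u)=\max_{\tau\in\mathcal I}[\Phi_{\tau,u}]$.

\begin{lemma}\label{lem:length}
There is $C_0$, independent of $R$ and of the orbit, with the following property. If all folds in $W=\{a+1,\dots,b\}$ have types in $\mathcal I$, then
\[
\ell(W)\le C_R\,m_{\mathcal I}(u_k)\quad\text{for all }a\le k\le b,\qquad\text{where }C_R:=C_0(1+R)^2 .
\]
\end{lemma}

\begin{proof}
There are finitely many sets $\mathcal I$, so we may fix one. The function $m_{\mathcal I}$ is a norm of an affine map. Let $\mathcal A$ be its zero set. If $\mathcal A$ is empty, the range of that map is a closed affine set that misses the origin. Then $\inf m_{\mathcal I}>0$, and the first bound in \eqref{length} suffices.

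Otherwise $\mathcal A$ is an affine subspace, and $\dist(u,\mathcal A)\le C'm_{\mathcal I}(u)$ for some constant $C'$ and all $u$. Let $v\in\mathcal A$, and let $i\in W$ be a fold of type $(j,l)$. Then $F_j(L^{i-1}v)=L^iv$. Since $F_j$ is an isometry,
\[
\|u_i-v\|=\|F_j(w_{i-1})-F_j(L^{i-1}v)\|=\|u_{i-1}-v\| .
\]
So $\|u_i-v\|$ is constant for $a\le i\le b$. Taking for $v$ the point of $\mathcal A$ nearest to $u_k$ gives $\|u_a-u_b\|\le2C'm_{\mathcal I}(u_k)$. Now apply the second bound in \eqref{length}.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{th:folds}.}
(a) We prove the following statement by induction on $i$. For each $\mu\in(0,1)$ there is $D_i(\mu)$, depending on the orbit only through $R$, such that every interval $W$ whose folds have at most $i$ types contains at most $\mu|W|+D_i(\mu)$ folds. The case $i=Jq$ is (a). For $i=0$, take $D_0=0$.

For $i\ge1$, set
\begin{equation}\label{recursion}
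D=D_{i-1}(\mu/2),\qquad n=\Big\lceil\big(10(D+1)/\mu\big)^{2^s}\Big\rceil,\qquad \eta=\Delta(n)^{s-1},\qquad D_i(\mu)=n\Big(1+\frac{2C_R}{\eta}\Big).
\end{equation}
Let $\mathcal I$ be the set of types occurring in $W$, with $1\le|\mathcal I|\le i$. In particular, $\ell(W)>0$. Cut $W$ into blocks of $n$ consecutive indices, leaving a remainder of fewer than $n$. Call a block $V=\{a+1,\dots,a+n\}$ \emph{quiet} if
\[
2\ell(V)<\eta\,m_{\mathcal I}(u_a).
\]
By Lemma~\ref{lem:length} applied to $W$, a block that is not quiet has $\ell(V)\ge\eta\,\ell(W)/(2C_R)$. There are thus at most $2C_R/\eta$ such blocks. Together with the remainder, they contain at most $D_i(\mu)$ indices.

It remains to show that a quiet block $V$ contains at most $\mu n$ folds. Choose $\tau=(j,l)\in\mathcal I$ with $[\Phi_{\tau,u_a}]=m_{\mathcal I}(u_a)$. If $k=1+l+qt\in V$ is a fold of type $\tau$, then \eqref{size} gives
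\[
\|\Phi_{\tau,u_a}(t)\|\le\|u_k-u_{k-1}\|+2\|u_{k-1}-u_a\|\le2\ell(V)<\Delta(n)^{s-1}[\Phi_{\tau,u_a}].
\]
By Lemma~\ref{lem:small}, the number $\sigma$ of these folds is at most $4n^{1-2^{-s}}$. Removing them splits $V$ into at most $\sigma+1$ intervals, each having at most $i-1$ types. By the induction hypothesis and the choice of $n$, the number of folds in $V$ is at most
\[
\sigma+\frac{\mu n}2+(\sigma+1)D\le\frac{\mu n}2+5(D+1)\,n^{1-2^{-s}}\le\mu n .
\]

(b) We use a standard consequence of Baker's theorem on linear forms in logarithms \cite[Theorem~3.1]{Baker}. If $\xi$ is algebraic, $|\xi|=1$, and $\xi$ is not a root of unity, then there are $c,\kappa>0$ such that $|\xi^h-1|\ge ch^{-\kappa}$ for all integers $h\ge1$. Applied to the quotients $\lambda/\lambda'$, this bounds $1/\Delta(n)$ by a polynomial in $n$.

Each of the $Jq$ steps of \eqref{recursion} then preserves polynomial dependence on $(1+R)/\mu$. Hence $D_{Jq}(\mu)\le(C_1(1+R)/\mu)^{\kappa_1}$ for some $C_1,\kappa_1>0$. Put $\theta=1/(\kappa_1+1)$ and $\mu=C_1(1+R)N^{-\theta}$. If $\mu<1$, part (a) bounds the number of folds by $\mu N+N^{1-\theta}$. If $\mu\ge1$, the same bound is trivial. This proves (b) with $C=C_1+1$. \hfill$\square$

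\end{document}
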